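# Almost Random Sequences That Compute No Schnorr Random Sequence: A Study for the Fair Coin

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary sequence is almost random for 1/2 if it is random for every probability interval that has 1/2 in its interior. We ask whether an algorithm, which may depend on the sequence, can turn a weaker form of randomness into a stronger one. We construct three sequences for which it cannot. The first is almost Martin-Löf random for 1/2, but computes no sequence that is Schnorr random for 1/2. The second is Church random for 1/2, but computes no sequence that is Schnorr random for any closed interval inside (0,1). Its computably selected subsequences can moreover be made to pass any one given Schnorr test, for instance one for the law of the iterated logarithm. The third is weakly Church random for 1/2, but computes no sequence that is Church random for any such interval. Combined with known facts about high degrees, this determines all Muchnik reductions between Martin-Löf, computable, Schnorr, Church and weak Church randomness for 1/2 and their 'almost' versions.

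**Keywords:** almost randomness · probability intervals · Church randomness · Schnorr randomness · Turing reducibility · Ville's theorem

## 1 Introduction

Algorithmic randomness offers competing accounts of when an infinite binary sequence could pass for the record of a fair coin. The oldest goes back to von Mises, Wald and Church, and asks that ones have limiting frequency 1/2 in every computably selected subsequence. Ville [16] objected that such a sequence can still violate the law of the iterated logarithm. The later notions of Schnorr, computable and Martin-Löf randomness ask instead that no effective betting strategy should make a fortune on the sequence.

Persiau, De Bock and De Cooman [14] proposed a way to measure how far apart these notions are. Using randomness for probability intervals [3], they consider the smallest interval for which a sequence is *almost* random, that is, random after every slight widening. They show that these intervals often coincide, and they end by asking how much the word 'almost' matters.

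Their example of an almost random but non-random sequence suggests that it matters little. It comes from a coin whose bias vanishes at a computable rate, so a sufficiently sparse computable subsequence of it is computably random. Ville's objection invites a similar reply. A sequence with stable frequencies may have defects, but perhaps an algorithm can always remove them.

This leads to three questions about the fair coin:

1. Does every almost random sequence compute a random one?
2. Does every sequence with stable frequencies compute one that resists betting, at least for some very wide interval inside (0,1)?
3. Which of the notions can be converted into which others?

We answer the first two negatively. The second answer remains negative when stability of frequencies is supplemented by any one Schnorr test. We answer the third for five of the six notions in [14] and their 'almost' versions. The exact place of the sixth, weak Martin-Löf randomness, is left open.

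The closest earlier results are the following. Nies, Stephan and Terwijn [13] showed that every high degree contains a computably random sequence, and that Schnorr and Martin-Löf randomness agree outside the high degrees. Miyabe [12] compares further exact randomness notions up to computation. Merkle et al. [11] built a non-empty effectively closed set of sequences that have stable frequencies but are not Kurtz random. Their result concerns the sequences themselves, whereas ours concern everything a sequence computes.

Greenberg and Miller [6] found a sequence of effective Hausdorff dimension one that computes no Martin-Löf random sequence, and Khan and Miller [8] improved this to Kurtz randomness. Our Theorem 1 strengthens both statements: almost Martin-Löf randomness for 1/2 implies dimension one, while dimension one does not even imply weak Church randomness. Freer and Kjos-Hanssen [5] showed that no single algorithm extracts weak Church randomness from all sequences of complex packing dimension one. We know of no earlier example of a Church random sequence that computes no Schnorr random sequence.

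Section 2 recalls the randomness notions, and Section 3 explains what we mean by a conversion. Sections 4, 5 and 6 take up the three questions in turn. Appendix A states the results from computability theory that we use, and Appendix B contains the proofs.

## 2 Interval forecasts and (almost) randomness

We adopt the terminology of [14]. A *path* is an element $\omega$ of $\Omega:=\{0,1\}^{\mathbb N}$, and $\omega_{1:n}$ consists of its first $n$ outcomes. A *situation* is a finite binary word $s$, of length $|s|$, and $\square$ is the empty word. The fair-coin measure is denoted by $\lambda$.

An *interval forecast* is a non-empty closed interval $I\subseteq[0,1]$. We write $1/2$ for $\{1/2\}$, and call $I$ *non-degenerate* if $I\subset(0,1)$. A *supermartingale* for $I$ is a real map $T$ on situations such that
$$pT(s1)+(1-p)T(s0)\le T(s)\quad\text{for all } s \text{ and all } p\in I.$$
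It is a *test* supermartingale if $T\ge0$ and $T(\square)=1$.

**Definition 1 ([3,14]).** A path $\omega$ is *Martin-Löf (ML) random* for $I$ if all lower semicomputable test supermartingales for $I$ are bounded on $\omega$. It is *weakly Martin-Löf (wML) random* if this holds for those generated by lower semicomputable one-step multipliers, and *computably (C) random* if it holds for the computable ones. It is *Schnorr (S) random* for $I$ if there are no computable test supermartingale $T$ for $I$ and computable, non-decreasing, unbounded $\tau\ge0$ with $\limsup_n[T(\omega_{1:n})-\tau(n)]\ge0$.

A *selection process* $S$ maps situations to $\{0,1\}$. If $S(\omega_{1:u})=1$, we say that it selects the outcome $\omega_{u+1}$ at *time* $u$. It is *temporal* if $S(s)$ depends only on $|s|$.

**Definition 2 ([3,14]).** A path is *Church (CH) random* for $I$ if, in every infinite subsequence selected from it by a recursive selection process, all limit points of the relative frequency of ones lie in $I$. It is *weakly Church (wCH) random* for $I$ if this holds for the recursive temporal selection processes.

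Let R be one of these six notions. A path is *almost* R-random for $I$ if it is R-random for $[\min I-\epsilon,\max I+\epsilon]\cap[0,1]$ for all $\epsilon>0$. The intersection of all interval forecasts for which $\omega$ is R-random is denoted by $I_{\rm R}(\omega)$.

We use the following facts from [14, Sections 4 and 5]. Widening an interval preserves randomness, and $I_{\rm R}(\omega)$ is never empty. For every interval forecast,
$$\mathrm{ML}\Rightarrow\mathrm{wML}\Rightarrow\mathrm C\Rightarrow\mathrm S\Rightarrow\mathrm{wCH}
\qquad\text{and}\qquad
\mathrm C\Rightarrow\mathrm{CH}\Rightarrow\mathrm{wCH}.$$
For $\mathrm R\ne\mathrm{ML}$, every path $\omega$ is almost R-random for $I_{\rm R}(\omega)$. For CH and wCH, almost randomness and randomness coincide.

## 3 Converting one type of randomness into another

A path $\omega$ *computes* a path $\xi$ if some algorithm with access to $\omega$ outputs $\xi$. The algorithm may read $\omega$ in any order, may take any amount of time, and need not halt on other inputs.

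**Definition 3.** For sets of paths $\mathcal A$ and $\mathcal B$, we write $\mathcal A\to\mathcal B$ if every member of $\mathcal A$ computes a member of $\mathcal B$.

In standard terminology, $\mathcal B$ is then Muchnik reducible to $\mathcal A$. The algorithm may depend on the path, so to refute $\mathcal A\to\mathcal B$ we need a single path on which all algorithms fail.

Interval forecasts let us say how badly a conversion fails. The constant path $xxx\dots$ is ML-random for every interval forecast that contains $x\in\{0,1\}$. Degenerate intervals can therefore always be reached, and the worst possible failure is that no non-degenerate interval can be.

## 4 Can almost randomness be turned into randomness?

Our first theorem starts from the strongest form of almost randomness and rules out the weakest of the four betting notions.

**Theorem 1.** *There is a path $\omega$ that is almost ML-random for $1/2$ and computes no path that is S-random for $1/2$. Moreover, every path that $\omega$ computes lies in an effectively closed set of fair-coin measure zero, and so is not Kurtz random.*

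For this path, $I_{\rm R}(\omega)=1/2$ for all six notions. Its smallest intervals are thus those of an ML-random path for the fair coin. Nevertheless, it separates almost R-randomness from R-randomness, even up to computation, for each $\mathrm R\in\{\mathrm{ML},\mathrm{wML},\mathrm C,\mathrm S\}$.

The proof tilts the fair coin slightly, so that chosen pairs of output digits agree too often. Biasing one output by a bounded tilt is familiar from the theorem of Santha and Vazirani [15] and its proof by Reingold, Vadhan and Wigderson; see [2]. Here we need to do this against all algorithms at once, with tilts that vanish in the limit.

## 5 Can stable frequencies be turned into almost randomness?

Church randomness imposes one law of probability on all selected subsequences. A natural response to Ville's objection is to impose a more demanding law.

**Definition 4.** A *computable law* is a recursive sequence of sets $B_n\subseteq\{0,1\}^n$, $n\in\mathbb N$, such that $\sum_n2^{-n}|B_n|$ is a finite computable real. A path $\xi$ *obeys* it if $\xi_{1:n}\in B_n$ for only finitely many $n$.

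For example, let $B_n$ consist of the words whose number of ones differs from $n/2$ by more than $n^{2/3}$. A path that obeys this law has limiting frequency 1/2.

More generally, every Schnorr test [4] yields a computable law that is obeyed only by paths that pass the test. To obtain it, present the $k$th level of the test by a decidable prefix-free set of words of length at least $k$, and take the union over $k$. This covers the law of the iterated logarithm, whose usual proof has computable error bounds.

**Theorem 2.** *For every computable law, there is a path $\omega$ such that*

*(i) every infinite subsequence selected from $\omega$ by a partial recursive selection process that is defined along $\omega$ obeys the law;*

*(ii) $\omega$ computes no path that is S-random for a non-degenerate interval forecast.*

The first example above, together with the facts in Section 2, gives the following.

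**Corollary 1.** *There is a path $\omega$ with $I_{\rm CH}(\omega)=1/2$ such that $I_{\rm S}(\xi)$ contains $0$ or $1$ for every path $\xi$ that $\omega$ computes.*

So the gap that Ville discovered persists even if we strengthen the law, process the sequence by any algorithm, and allow the output any non-degenerate interval. The computability of the sum in Definition 4 cannot be dropped. Without it, a universal Martin-Löf test would yield a law that only ML-random paths obey.

The proof rests on an asymmetry in time. A selection process that has already selected many outcomes hardly notices a small manipulation. We therefore manipulate the output in phases of rapidly decreasing size, so that each process can obstruct at most one phase. A Ramsey argument makes this work without knowledge of the selection processes. It plays the role that the pigeonhole principle plays in bushy-tree forcing [6,8].

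The gap between the two frequency notions is equally wide.

**Theorem 3.** *There is a path $\omega$ that is wCH-random for $1/2$ and computes no path that is CH-random for a non-degenerate interval forecast.*

Here we confine initial segments of every output to short lists, while hardly changing any correlation between input digits. The sampling step follows the idea of the random construction of small-bias spaces [1]. The lists are then exploited by the halving algorithm [10].

## 6 Which conversions are possible?

Two further propositions complete the picture. Both adapt known arguments about high degrees [13] to interval forecasts.

**Proposition 1.** *Every path either computes a path that is C-random for $1/2$, or is itself C-random for every interval forecast for which it is S-random.*

**Proposition 2.** *There is a path that is C-random for $1/2$ and computes no path that is ML-random for a non-degenerate interval forecast.*

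From now on, R also denotes the set of paths that are R-random for 1/2, and aR the set of paths that are almost R-random for 1/2. Recall that $\mathrm{aCH}=\mathrm{CH}$ and $\mathrm{awCH}=\mathrm{wCH}$.

**Theorem 4.** *Among the sets* ML, aML, C, aC, S, aS, CH *and* wCH*, the relation $\to$ holds exactly when it follows by reflexivity and transitivity from the diagram*
$$
\begin{array}{ccccccc}
\mathrm{ML}&\longrightarrow&(\mathrm C\leftrightarrow\mathrm S)&&&&\\
\downarrow&&\downarrow&&&&\\
\mathrm{aML}&\longrightarrow&(\mathrm{aC}\leftrightarrow\mathrm{aS})&\longrightarrow&\mathrm{CH}&\longrightarrow&\mathrm{wCH}.
\end{array}
$$

## 7 Conclusions and future work

For the fair coin, almost randomness is a strictly weaker computational resource than randomness, for each of the four betting notions. Church randomness is weaker still, whichever computable law is added to it, and weak Church randomness is weaker again. The agreement between smallest intervals that [14] establishes under computable precise forecasting systems can thus fail completely in general, and computation need not restore it.

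Three questions remain. The first is where wML lies between ML and C in Theorem 4, and likewise for the 'almost' versions. The second is whether Theorem 1 holds with an imprecise interval forecast in the place of 1/2. The third is whether the paths that compute a Church random path have a description that does not mention frequencies.

## Appendix A

A set of paths, or a function on $\Omega$, has *horizon* $h$ if it depends only on the first $h$ outcomes. An *event* is a set of paths with a finite horizon, given by a finite table. A set is *effectively open* if it is a recursively enumerable union of events, and *effectively closed* if its complement is effectively open.

A *truth-table reduction* $\Phi\colon\Omega\to\Omega$ is given by a recursive sequence of events, the $a$th of which is $\{\omega:\Phi(\omega)_a=1\}$. We fix an effective list $\Phi_1,\Phi_2,\dots$ of all algorithms that output tables of events one after another. We call $\Phi_e$ *total* if it outputs infinitely many.

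A path is *high* if it computes a function that eventually dominates every recursive function. Prefix-free Kolmogorov complexity is denoted by $K$. We use the following published results.

**(A1)** Every non-empty effectively closed set contains a path $\omega$ such that each path computed by $\omega$ equals $\Phi_e(\omega)$ for some total $\Phi_e$. This is the hyperimmune-free basis theorem [7], combined with the Jockusch–Martin characterisation of hyperimmune-free degrees [4, Chapter 2].

**(A2)** Every high path computes a path that is C-random for 1/2 [13].

**(A3)** Some high path computes no path $\xi$ with $\liminf_nK(\xi_{1:n})/n>0$. Indeed, Sacks constructed an incomplete high recursively enumerable set. By Arslanov's criterion, it computes no diagonally non-recursive function [4, Chapter 2], whereas every such $\xi$ computes one [9].

## Appendix B

### Additional material for Section 3

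Let $\beta\in(0,1/2]$ be rational. A probability measure on $\Omega$ is *$\beta$-compatible* if all its one-step conditional probabilities lie in $[\beta,1-\beta]$. For an event $V$, let $\overline P_\beta(V\mid s)$ be the maximum of $P(V\mid s)$ over all such measures $P$, and put $\overline P_\beta(V):=\overline P_\beta(V\mid\square)$.

These maxima are found by backward recursion from a horizon of $V$. Hence $\overline P_\beta(V\mid\cdot)$ is a recursive rational supermartingale for $[\beta,1-\beta]$. Also,
$$\overline P_\beta(V\mid s)\le\beta^{-|s|}\,\overline P_\beta(V).\tag{1}$$

**Lemma 1.** *If $(V_k)$ is a recursive sequence of events with $\overline P_\beta(V_k)\to0$, then no path in $\bigcap_kV_k$ is S-random for $[\beta,1-\beta]$.*

*Proof.* Pass to a recursive subsequence with $\overline P_\beta(V_k)\le4^{-k}$, and choose strictly increasing recursive horizons $h_k$. The supermartingale $\sum_{k\ge1}2^k\overline P_\beta(V_k\mid\cdot)$ is computable by (1), and starts at a value of at most 1. Raising its initial value to 1 gives a test supermartingale $T$. For $\xi\in\bigcap_kV_k$ we have $T(\xi_{1:h_k})\ge2^k$, so $T$ and $\tau(n):=|\{k:h_k\le n\}|$ show that $\xi$ is not S-random. ∎

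The proofs of Theorems 1–3 share the following scheme. There are *jobs* $j=1,2,\dots$, and job $j$ works against $\Phi_{e(j)}$. Here $e(\cdot)$ is recursive and takes every value infinitely often.

A job is *ready* when the finitely many tables that it needs have appeared. If $\Phi_{e(j)}$ is total, job $j$ will be ready at all sufficiently late stages. At stage $n$, we execute the least job $j\le n$ that is ready and has not been executed, if there is one. Each job is thus executed at most once, but we have no control over the order.

When executed, job $j$ effectively produces an event $V_j$ that involves only output digits whose tables have appeared. We put $A_j:=\Phi_{e(j)}^{-1}(V_j)$, which is again an event.

**Lemma 2.** *Suppose that an effectively closed set $\mathcal P$ meets, at every stage, the intersection of the events $A_j$ produced so far. Then there is an $\omega\in\mathcal P$ with the following property. For every path $\xi$ that $\omega$ computes, there is an $e$ such that all jobs $j$ with $e(j)=e$ are executed, their events $V_j$ form a recursive sequence, and all of these events contain $\xi$.*

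*Proof.* The intersection of $\mathcal P$ with all the $A_j$ that are ever produced is effectively closed. It is non-empty by compactness. Choose $\omega$ in it by (A1), and write $\xi=\Phi_e(\omega)$ with $\Phi_e$ total. ∎

### Proofs and additional material for Section 4

**Lemma 3.** *From rationals $\beta\in(0,1/2]$ and $\gamma>0$, we can effectively obtain an effectively open set $U$ that contains all paths that are not ML-random for $[\beta,1-\beta]$, and such that $P(U)\le\gamma$ for all $\beta$-compatible $P$.*

*Proof.* List all lower semicomputable maps $T_1,T_2,\dots$ from situations to $[0,\infty]$. For each $i$, enumerate the situations $s$ with $T_i(s)>2^i/\gamma$. Accept such an $s$ only if the event of passing through $s$, or through a situation accepted earlier for $i$, has upper probability $\overline P_\beta$ at most $2^{-i}\gamma$. Let $U$ consist of the paths through accepted situations. Then $P(U)\le\gamma$ for all $\beta$-compatible $P$.

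If $T_i$ is a test supermartingale for $[\beta,1-\beta]$, Ville's inequality shows that all its enumerated situations are accepted. So $U$ contains every path on which $T_i$ is unbounded. ∎

**Lemma 4.** *From $t\in\mathbb N_0$ and a rational $\eta>0$, we can compute a number $\rho$ with the following property. For every probability measure $\nu$ of full support and all binary random variables $Y_1,\dots,Y_\rho$, there are $a<b$ such that $\nu(Y_a=Y_b\mid s)\ge1/2-\eta$ for all $s$ of length $t$.*

*Proof.* Fix an integer $q>1+1/(2\eta)$. By Ramsey's theorem, we can choose $\rho$ so that every colouring of the pairs from $\{1,\dots,\rho\}$ with $2^t$ colours has a monochromatic set of size $q$.

If the conclusion fails, colour each pair by an $s$ for which it fails. Let $F$ be a monochromatic set of size $q$, with colour $s$. Then
$$0\le E_\nu\Big[\Big(\sum_{a\in F}(-1)^{Y_a}\Big)^2\Bigm|s\Big]<q-2\eta q(q-1)<0,$$
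a contradiction. ∎

**Proof of Theorem 1.** Put $\delta_j:=2^{-j}$. Choose integers $m_j$ recursively so that, with $\Pi_j:=2^{m_1+\dots+m_{j-1}}$,
$$\epsilon_j:=\exp(-m_j\delta_j^2/128)\le2^{-j-2}/\Pi_j.$$
We maintain a probability measure $\nu$, initially $\lambda$, whose density with respect to $\lambda$ is positive, rational and of finite horizon.

Each executed job will have an *end time*. At any stage, let $t_j$ be the largest end time of an executed job $i<j$, or 0 if there is none. Then $t_j$ changes only finitely often, and $t_i\ge t_j$ whenever $i\ge j$.

*Job $j$.* Write $m=m_j$ and $\delta=\delta_j$, and let $Y_a$ be the $a$th output digit of $\Phi_{e(j)}$. Put $u_0:=t_j$. For $l=1,\dots,m$, reserve a fresh block of output positions, of the size that Lemma 4 gives for $t=u_{l-1}$ and $\eta=\delta/16$. Let $u_l>u_{l-1}$ be a horizon for the digits in this block. The job is ready when the tables needed for the current value of $t_j$ have appeared. Its end time is $u_m$.

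To execute it, find in the $l$th block a pair $a_l<b_l$ as in Lemma 4, for the current $\nu$. Put $E_l:=\{Y_{a_l}=Y_{b_l}\}$. Replace $\nu$ by the measure $\mu$ with
$$\frac{d\mu}{d\nu}(\omega):=\prod_{l=1}^m\frac{1+\delta\,\mathbb I_{E_l}(\omega)}{1+\delta\,\nu(E_l\mid\omega_{1:u_{l-1}})}.$$
Let $V_j$ be the event that $\xi_{a_l}=\xi_{b_l}$ for at least $(1/2+\delta/16)m$ values of $l$.

*Effect of the job.* The $l$th factor has horizon $u_l$, and has conditional $\nu$-expectation 1 given the first $u_{l-1}$ outcomes. So $\mu$ is a probability measure, and $\mu\le2^m\nu$. In a situation $s$ with $u_{l-1}\le|s|<u_l$, the odds on the next outcome being 1 are multiplied by
$$\frac{1+\delta\nu(E_l\mid s1)}{1+\delta\nu(E_l\mid s0)}\in[e^{-\delta},e^{\delta}].\tag{2}$$
In situations of length less than $u_0$ or at least $u_m$, the odds do not change.

For $|s|=u_{l-1}$ and $x:=\nu(E_l\mid s)$, we have
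$$\mu(E_l\mid s)=\frac{(1+\delta)x}{1+\delta x}=x+\frac{\delta x(1-x)}{1+\delta x}\ge\frac12+\frac\delta8.$$
Indeed, this expression increases with $x$, and at $x=1/2-\delta/16$ its last fraction is at least $3\delta/16$, because $\delta\le1/2$. The Azuma–Hoeffding inequality now gives $\mu(\Omega\setminus A_j)\le\epsilon_j$. The pairs are disjoint, so Hoeffding's inequality also gives $\lambda(V_j)\le\epsilon_j$.

*First invariant.* At every stage after job $j$ has been executed,
$$\nu(\Omega\setminus A_j)\le\Pi_j\epsilon_j\le2^{-j-2}.\tag{3}$$
Indeed, a job $i>j$ that is executed later starts at or after the end time of job $j$, and so does not change this probability. A job $i<j$ multiplies it by at most $2^{m_i}$.

*Second invariant.* Let $\nu_j$ be the measure whose odds in each situation are the product of the factors (2) contributed there by the executed jobs $i\ge j$. Its log-odds are at most $2^{1-j}$ in absolute value. It is therefore $\beta_j$-compatible, with $\beta_j:=1/2-2^{-j-1}$. We claim that at every stage
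$$\nu\le\Pi_j\nu_j.\tag{4}$$
Initially both measures equal $\lambda$. At every stage they have the same odds in all situations of length at least $t_j$, so $d\nu/d\nu_j$ is determined by the odds in shorter situations. A job $i\ge j$ changes neither those odds nor $t_j$, and hence leaves this density unchanged. A job $i<j$ leaves $\nu_j$ unchanged and multiplies $\nu$ by at most $2^{m_i}$. This proves (4).

*Conclusion.* Let $U_j$ be given by Lemma 3 for $\beta_j$ and $\gamma=2^{-j-2}/\Pi_j$, and put $\mathcal P:=\Omega\setminus\bigcup_jU_j$. This set is effectively closed, and its members are almost ML-random for 1/2. By (3) and (4), its intersection with the $A_j$ produced so far has $\nu$-measure at least 1/2.

Take $\omega$ from Lemma 2. Every path that $\omega$ computes lies in the intersection of a recursive sequence of events whose fair-coin measures tend to zero. This intersection is an effectively closed null set. By Lemma 1 with $\beta=1/2$, it contains no path that is S-random for 1/2. ∎

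### Proofs and additional material for Section 5

Fix a computable law $(B_n)$. For a word $w$, put
$$b_n(w):=\lambda\big(\{\xi:\xi_{1:n}\in B_n\}\bigm|w\big).$$
Then $b_n(w)$ is the average of $b_n(w0)$ and $b_n(w1)$, and $b_n(w)\le2^{|w|}b_n(\square)$. For a selection process $S$, let $S[s]$ be the word of outcomes that $S$ selects from the situation $s$.

A *jury* is a sequence $\mathbf S=(S_1,S_2,\dots)$ of selection processes, which need not be recursive. A *budget* is a map $k\colon\mathbb N\to\mathbb N_0$ with $\sum_nk(n)b_n(\square)<\infty$. It specifies how many jurors check their first $n$ selected outcomes against $B_n$. The *score*
$$M_k(\mathbf S,s):=\sum_{n\ge1}\sum_{i\le k(n)}b_n(S_i[s])$$
is finite, and is the average of its values in $s0$ and $s1$. It is at least 1 as soon as one of these checks has failed.

The *$(r,N)$-record* of $\mathbf S$ along $\omega$ lists, for each $i\le r$, the first $N$ times at which $S_i$ selects along $\omega$, or all such times if there are fewer. An *$(r,N)$-target* $G$ assigns to every jury a set $G(\mathbf S)\subseteq\Omega$, in such a way that whether $\omega\in G(\mathbf S)$ depends only on $\omega$ and this record. It is then also an $(r,N')$-target for all $N'\ge N$. A fixed set of paths counts as a target that ignores the jury. With $\inf\emptyset:=\infty$, we put
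$$v_h(G,k):=\sup_{\mathbf S}\ \inf_{\omega\in G(\mathbf S)}M_k(\mathbf S,\omega_{1:h}).$$

Finally, let $\rho(r,t)$ be the least $\rho$ such that every colouring of the pairs from $\{1,\dots,\rho\}$ with $2^{r2^t}$ colours has a monochromatic triangle.

**Lemma 5.** *Let $G$ be an $(r,N)$-target, and let $k$ and $k'$ be budgets such that*
$$k(n)=k'(n)\le r\ \text{ for } n\le N,\qquad k(n)\ge r+3k'(n)\ \text{ for } n>N.$$
*Let $t<t'$, and let $Y_1,\dots,Y_{\rho(r,t)}$ be binary functions with horizon $t'$. For $a<b$, let $G_{ab}(\mathbf S)$ consist of the $\omega\in G(\mathbf S)$ for which $Y_a(\omega)=Y_b(\omega)$, or for which the $(r,N)$-record of $\mathbf S$ along $\omega$ contains a time in $[t,t')$. Then each $G_{ab}$ is an $(r,N)$-target, and for every $h$ there are $a<b$ with*
$$v_h(G_{ab},k')\le v_h(G,k).$$

*Proof.* The first claim is immediate. If the second fails, there is a real $c$ with $v_h(G,k)<c<v_h(G_\alpha,k')$ for all pairs $\alpha$. For each $\alpha$, choose a jury $\mathbf S^\alpha$ such that
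$$M_{k'}(\mathbf S^\alpha,\omega_{1:h})>c\quad\text{for all }\omega\in G_\alpha(\mathbf S^\alpha).\tag{5}$$
Colour $\alpha$ by the restrictions of $S^\alpha_1,\dots,S^\alpha_r$ to the situations of length less than $t$. There are at most $2^{r2^t}$ colours, so some triangle has sides $\alpha_1,\alpha_2,\alpha_3$ of the same colour. We merge their three juries into one.

For $i\le r$, let $\hat S^\alpha_i$ be the process that follows $S^\alpha_i$ but stops after $N$ selections. Along a path $\omega$, we appoint a *leader* among the three sides.

- Suppose that some $\hat S^{\alpha_q}_i$, with $i\le r$ and $q\le3$, selects at a time in $[t,t')$. At the first such time, we appoint the first side $\alpha_q$ for which this happens.
- Otherwise, at time $t'$, we appoint the first side $\{a,b\}$ with $Y_a(\omega)=Y_b(\omega)$. There is one, because two of any three binary digits agree.

In both cases, the appointment uses only the outcomes observed by that time.

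For $i\le r$, define $S^*_i$ as follows. Before time $t$, it follows the three processes $\hat S^{\alpha_q}_i$, which agree there. From time $t$ on, it selects nothing as long as there is no leader. From the time at which a leader $\alpha$ is appointed, that time included, it follows $\hat S^\alpha_i$.

None of the three truncated processes selects between time $t$ and the appointment. So along every path, $S^*_i$ agrees at *all* times with $\hat S^\alpha_i$, where $\alpha$ is the leader for that path. Now put
$$\mathbf S^*:=(S^*_1,\dots,S^*_r,\ S^{\alpha_1}_1,S^{\alpha_2}_1,S^{\alpha_3}_1,\ S^{\alpha_1}_2,S^{\alpha_2}_2,S^{\alpha_3}_2,\ \dots).$$

Since $v_h(G,k)<c$, some $\omega\in G(\mathbf S^*)$ has $M_k(\mathbf S^*,\omega_{1:h})<c$. Let $\alpha$ be its leader. The juries $\mathbf S^*$ and $\mathbf S^\alpha$ have the same $(r,N)$-record along $\omega$, so $\omega\in G(\mathbf S^\alpha)$. By the way leaders are appointed, $\omega\in G_\alpha(\mathbf S^\alpha)$.

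We compare the two scores term by term. For $n\le N$, the value $b_n$ depends only on the first $n$ selected outcomes, and $k(n)=k'(n)\le r$. The terms for these $n$ are therefore equal. For $n>N$, the first $k(n)$ members of $\mathbf S^*$ include the first $k'(n)$ members of $\mathbf S^\alpha$. Hence
$$M_{k'}(\mathbf S^\alpha,\omega_{1:h})\le M_k(\mathbf S^*,\omega_{1:h})<c,$$
which contradicts (5). ∎

**Proof of Theorem 2.** *Parameters.* We fix the parameters of the jobs recursively, in increasing order of $j$. Put
$$r_j:=j\prod_{i<j}(r_i+3)^{m_{i,1}+\dots+m_{i,r_i+1}}\qquad\text{and}\qquad N_{j,0}:=0.$$
Job $j$ has *phases* $\ell=1,\dots,r_j+1$. For each phase in turn, put $d_{j,\ell}:=r_jN_{j,\ell-1}$. First choose an integer $m_{j,\ell}>d_{j,\ell}$ such that
$$(r_j+1)\,m_{j,\ell}^{\,d_{j,\ell}}\,(1-2^{-j})^{m_{j,\ell}-d_{j,\ell}}\le2^{-j}.\tag{6}$$
Then choose a *threshold* $N_{j,\ell}\ge1$, larger than all thresholds chosen before, such that
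$$r_j(r_j+3)^{m_{j,1}+\dots+m_{j,\ell}}\sum_{n>N_{j,\ell}}b_n(\square)<2^{-j-\ell-1}.\tag{7}$$
This can be done effectively because the sum in Definition 4 is computable.

Let $\kappa(n):=|\{j:N_{j,1}<n\}|$, which tends to infinity. For a set $W$ of jobs, put
$$k_W(n):=\kappa(n)\prod_{j\in W}\ \prod_{\ell\ge1:\,N_{j,\ell}<n}(r_j+3)^{m_{j,\ell}}.$$
We have $k_{\mathbb N}(n)=0$ for $n\le N_{1,1}$. For $n$ above $N_{j,\ell}$, up to and including the next threshold, $k_{\mathbb N}(n)$ is the factor in front of the sum in (7). Therefore $\sum_nk_{\mathbb N}(n)b_n(\square)\le1/2$, and this series converges at a computable rate.

*Invariant.* Let $Q$ be the intersection of the $A_j$ produced so far, and let $W$ be the set of jobs not yet executed. We maintain a horizon $h$ of $Q$ such that
$$v_h(Q,k_W)<1.\tag{8}$$
Initially this holds with $Q=\Omega$ and $h=0$. Every situation has a child whose score is no larger, so (8) remains true when $h$ is increased.

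For a non-empty event $Q$ and a cofinite $W$, the number $v_h(Q,k_W)$ is computable, uniformly in these data. Indeed, the terms of the score with $n>n_0$ contribute at most $2^h\sum_{n>n_0}k_{\mathbb N}(n)b_n(\square)$. The other terms involve only finitely many values of finitely many jurors. So whenever (8) is true, we can verify it in finite time.

*Job $j$.* We drop the index $j$ from the parameters. Starting at time 0, lay out $m_1+\dots+m_{r+1}$ consecutive time windows as follows. For a window that starts at $t$, reserve the next $\rho(r,t)$ output positions of $\Phi_{e(j)}$. The window is $[t,t')$, where $t'>t$ is a horizon for these output digits. The job is ready when all the required tables have appeared.

Assign the windows to the phases in *reverse* order. The first $m_{r+1}$ windows belong to phase $r+1$, the next $m_r$ to phase $r$, and so on.

Given one pair $a<b$ of reserved positions for each window, define an event $V$ as follows. A path $\xi$ belongs to $V$ if, for some phase $\ell$, we have $\xi_a=\xi_b$ for all but at most $d_\ell$ of the $m_\ell$ pairs of that phase. Under a $\beta$-compatible measure, any given $m_\ell-d_\ell$ pairs all agree with probability at most $(1-\beta)^{m_\ell-d_\ell}$. Hence (6) and a union bound give
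$$\overline P_\beta(V)\le2^{-j}\quad\text{whenever }\beta\ge2^{-j}.\tag{9}$$

Increase $h$ beyond the end of the last window. We claim that the pairs can be chosen so that
$$v_h\big(Q\cap\Phi_{e(j)}^{-1}(V),\ k_{W\setminus\{j\}}\big)<1.\tag{10}$$
The job searches for such a choice and outputs $V_j:=V$. This preserves (8).

*Proof of the claim.* Start with the target $Q$ and the budget $k_W$. Apply Lemma 5 once for each window, treating first the windows of phase 1, then those of phase 2, and so on. For a window of phase $\ell$, take $N=N_\ell$, and let the functions $Y_a$ be its reserved output digits. Obtain $k'$ from the current budget $k$ by dividing its values at all $n>N_\ell$ by $r+3$.

The hypotheses of the lemma hold at each step:

- The thresholds used so far are at most $N_\ell$, so the current target is an $(r,N_\ell)$-target.
- Let $n\le N_\ell$. The factors of the phases below $\ell$ have been removed, and those of the remaining phases and of the jobs above $j$ do not apply to $n$. Since $\kappa(n)\le j$, we get $k(n)=k'(n)\le r$.
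- Let $n>N_\ell$. Then $k'(n)$ is a positive integer, so $k(n)=(r+3)k'(n)\ge r+3k'(n)$.

We end with one pair for each window, and a target $G$ with $v_h(G,k_{W\setminus\{j\}})<1$. To obtain (10), it suffices to show that $G(\mathbf S)\subseteq Q\cap\Phi_{e(j)}^{-1}(V)$ for every jury $\mathbf S$.

Let $\omega\in G(\mathbf S)$. Then $\omega\in Q$. Moreover, every window of phase $\ell$ whose two output digits disagree contains one of the first $N_\ell$ selection times of some $S_i$ with $i\le r$.

Say that $S_i$ *obstructs* phase $\ell$ if more than $N_{\ell-1}$ of its first $N_\ell$ selection times lie in the windows of that phase. In that case, consider any phase $\ell'<\ell$. It comes later in time, and $N_{\ell'}\le N_{\ell-1}$, so $S_i$ has made its first $N_{\ell'}$ selections before that phase begins. Each juror thus obstructs at most one phase.

There are $r+1$ phases, so some phase $\ell$ is obstructed by none of $S_1,\dots,S_r$. At most $rN_{\ell-1}=d_\ell$ of its pairs disagree. Hence $\omega\in\Phi_{e(j)}^{-1}(V)$, which proves the claim.

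*Conclusion.* Now let $S_1,S_2,\dots$ list all partial recursive selection processes. Let $\mathcal P$ consist of the paths $\omega$ for which there are no $n$, $i\le\kappa(n)$ and $u$ such that $S_i[\omega_{1:u}]$ is defined and begins with a word in $B_n$. This set is effectively closed. Its members satisfy (i), because $\kappa(n)\to\infty$.

Extend each $S_i$ by zero where it is undefined, to obtain a jury. At any stage, and for all large $h$, (8) provides a path in $Q$ whose score for this jury at time $h$ is less than 1. Since $k_W\ge\kappa$, this path shows no violation of the condition defining $\mathcal P$ with $u\le h$. By compactness, $\mathcal P$ meets $Q$.

Take $\omega$ from Lemma 2. By (9) and Lemma 1, no path that $\omega$ computes is S-random for $[\beta,1-\beta]$, for any rational $\beta\in(0,1/2]$. Every non-degenerate interval forecast is contained in such an interval, so (ii) follows. ∎

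We turn to Theorem 3. A *character* is a function $\chi(\omega)=\prod_{a\in F}(-1)^{\omega_a}$, with $F\subset\mathbb N$ finite and possibly empty. For a probability measure $\nu$, put
$$\Lambda_n(\nu):=\sup E_\nu\Big[\Big(\frac1n\sum_{l=1}^n\sigma_l\chi_l\Big)^2\Big],$$
where the supremum is over all distinct characters $\chi_1,\dots,\chi_n$ and all signs $\sigma_l\in\{-1,1\}$. Orthogonality gives $\Lambda_n(\lambda)=1/n$. Squares are non-negative and products of characters are characters, so
$$
\begin{aligned}
\mu\le D\nu&\ \Longrightarrow\ \Lambda_n(\mu)\le D\Lambda_n(\nu),\\
\sup_\chi|E_\mu\chi-E_\nu\chi|\le\epsilon&\ \Longrightarrow\ \Lambda_n(\mu)\le\Lambda_n(\nu)+\epsilon.
\end{aligned}\tag{11}
$$
Call a probability measure *simple* if it has a rational density of finite horizon with respect to $\lambda$.

**Lemma 6.** *Let $L\ge32$, let $f\colon\Omega\to\{0,1\}^L$ have a finite horizon, and let $\nu$ be simple with $\Lambda_{8^L}(\nu)\le L^{-9}2^{-L}$. Then we can compute a simple $\mu\le4^L\nu$ such that $|E_\mu\chi-E_\nu\chi|\le4L^{-3}$ for all characters $\chi$, and such that $f$ takes at most $L^8$ values with positive $\mu$-probability.*

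*Proof.* Put $\eta:=L^{-3}$. Call a word $y$ *heavy* if $\nu(f=y)\ge\eta2^{-L}$, and then put $\nu_y:=\nu(\cdot\mid f=y)$. Let $\nu'$ be $\nu$ conditioned on $f$ being heavy. The other words have total probability at most $\eta$, so $|E_{\nu'}\chi-E_\nu\chi|\le2\eta$ for all $\chi$.

For heavy $y$, we have $\nu_y\le\eta^{-1}2^L\nu\le4^L\nu$. By (11), the first of these inequalities gives $\Lambda_{8^L}(\nu_y)\le\eta^2$. It follows that fewer than $8^L$ characters satisfy $|E_{\nu_y}\chi|>\eta$, since otherwise a signed average of $8^L$ of them would have expectation greater than $\eta$. Call a character *exceptional* if it satisfies this inequality for some heavy $y$. There are at most $16^L$ exceptional characters.

Draw $L^8$ words independently from the distribution of $f$ under $\nu'$, and let $\mu$ be the average of the corresponding measures $\nu_y$. For each character, Hoeffding's inequality bounds the probability that $|E_\mu\chi-E_{\nu'}\chi|>2\eta$ by $2e^{-2L^2}$. Since $2\cdot16^Le^{-2L^2}<1$, some draw keeps this difference at most $2\eta$ for all exceptional characters.

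For the other characters, both expectations lie in $[-\eta,\eta]$, so the same bound holds. This $\mu$ has all the required properties.

We can find it by exhaustive search. There are finitely many draws, and a character that involves a position beyond the horizons of $f$ and $d\nu/d\lambda$ has expectation zero under both $\mu$ and $\nu$. ∎

**Proof of Theorem 3.** Put $L_1:=32$ and $L_{j+1}:=16^{L_j}$, so that $\prod_{i<j}4^{L_i}\le L_j$. We maintain a simple measure $\nu$, initially $\lambda$.

*Job $j$.* The job is ready when the first $L_j$ tables of $\Phi_{e(j)}$ have appeared. It applies Lemma 6 with $L=L_j$, taking for $f$ the first $L_j$ output digits, and replaces $\nu$ by $\mu$. Let $\mathcal L_j$ be the list of the at most $L_j^8$ values of $f$ with positive $\mu$-probability, and put $V_j:=\{\xi:\xi_{1:L_j}\in\mathcal L_j\}$. Each new measure is absolutely continuous with respect to the previous one, so $\nu(A_j)=1$ from then on.

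We must check that Lemma 6 applies. Fix $j$. Use the first implication in (11) for the executed jobs $i<j$, and the second for the executed jobs $i\ge j$. Whatever their order, we obtain, for all $n$,
$$\Lambda_n(\nu)\le L_j\Big(\frac1n+4\sum_{i\ge j\text{ executed}}L_i^{-3}\Big).\tag{12}$$
Just before job $j$ is executed, this gives, with $L=L_j\ge32$,
$$\Lambda_{8^L}(\nu)\le L\big(8^{-L}+8L_{j+1}^{-3}\big)\le2L\,8^{-L}\le L^{-9}2^{-L},$$
as required.

*Weak Church randomness.* If $L_j^2\le n<L_{j+1}^2$, then $\log_2n<8L_j$, and (12) gives
$$\Lambda_n(\nu)\le n^{-1/2}+8L_j^{-2}\le n^{-1/2}+512(\log_2n)^{-2}.$$
Fix a recursive increasing sequence of integers $n_q\ge L_1^2$ with $n_{q+1}/n_q\to1$ and $\log_2n_q\ge q^{2/3}$. There is then an integer $c$ such that $\sum_q\Lambda_{n_q}(\nu)\le c$ at every stage.

List effectively all algorithms that enumerate a finite or infinite increasing sequence of positions. Let $Z_{i,n}(\omega)$ be the average of $(-1)^{\omega_a}$ over the first $n$ positions $a$ of the $i$th sequence, or 0 if that sequence has fewer than $n$ terms. The function
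$$H:=\sum_{i\ge1}2^{-i}\sum_qZ_{i,n_q}^2$$
is lower semicomputable, so $\mathcal P:=\{H\le c\}$ is effectively closed. At every stage, $E_\nu H\le c$, and $\nu$ is concentrated on the intersection of the $A_j$ produced so far. So $\mathcal P$ meets this intersection.

Take $\omega$ from Lemma 2. Since $H(\omega)$ is finite, $Z_{i,n_q}(\omega)\to0$ for every $i$. Since $n_{q+1}/n_q\to1$, also $Z_{i,n}(\omega)\to0$. Thus $\omega$ is wCH-random for 1/2.

*Failure of Church randomness.* Let $\omega$ compute $\xi$, and take $e$ from Lemma 2. We define a recursive predictor. In a situation $s$, it finds the least $j$ with $e(j)=e$ and $L_j>|s|$. It predicts the most common next digit among the words in $\mathcal L_j$ that extend $s$, and predicts 0 in case of a tie.

Consider any $j>1$ with $e(j)=e$. The list $\mathcal L_j$ contains $\xi_{1:L_j}$. Along $\xi$, each mistake made while using this list at least halves the number of its words that remain consistent with the observations. So there are at most $L_{j-1}+8\log_2L_j=o(L_j)$ mistakes among the first $L_j$ predictions.

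For infinitely many of these $j$, one and the same digit $x$ is predicted at least $L_j/2$ times among the first $L_j$ predictions. Consider the recursive selection process that selects exactly when $x$ is predicted. It selects an infinite subsequence of $\xi$ in which the relative frequency of $x$ has limit superior 1. Hence every interval forecast for which $\xi$ is CH-random contains $x$, and is degenerate. ∎

### Proofs for Section 6

**Proof of Proposition 1.** If $\omega$ is high, apply (A2). Suppose that $\omega$ is not high, and that a computable test supermartingale $T$ for $I$ is unbounded on $\omega$. We show that $\omega$ is not S-random for $I$.

Choose a recursive rational $\tilde T$ with $|\tilde T-T|\le1$. Let $T^{(k)}$ be $T$ stopped at the first situation in which $\tilde T\ge4^k+1$, and let $g(k)$ be the length of this situation along $\omega$. The path $\omega$ computes $g$, so there is a strictly increasing recursive $h$ with $h(k)\ge g(k)$ for infinitely many $k$.

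The process $T':=\sum_{k\ge1}2^{-k}T^{(k)}$ is a test supermartingale for $I$. It is computable, because each $T^{(k)}(s)$ is bounded by the maximum of $T$ over the prefixes of $s$. For infinitely many $k$ we have $T'(\omega_{1:h(k)})\ge2^k$. So $T'$ and $\tau(n):=|\{k:h(k)\le n\}|$ show that $\omega$ is not S-random for $I$. ∎

**Proof of Proposition 2.** Let $\beta\in(0,1/2]$ be rational, and let $[w]$ be the event of starting with the word $w$. Consider
$$T(s):=\sum_w2^{-K(w)}(1-\beta)^{-|w|}\,\overline P_\beta([w]\mid s).$$
Kraft's inequality gives $T(\square)\le1$, and $T$ is finite by (1). After raising its initial value to 1, it is a lower semicomputable test supermartingale for $[\beta,1-\beta]$. So every path $\xi$ that is ML-random for this interval satisfies
$$K(\xi_{1:n})\ge n\log_2\frac1{1-\beta}-O(1).\tag{13}$$
The high path in (A3) therefore computes no path that is ML-random for a non-degenerate interval forecast. By (A2), it computes a path that is C-random for 1/2, and that path inherits this property. ∎

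Letting $\beta$ tend to 1/2 in (13) also shows that members of aML have effective Hausdorff dimension one, as stated in the Introduction.

**Proof of Theorem 4.** Proposition 1 gives $\mathrm S\to\mathrm C$ and $\mathrm{aS}\to\mathrm{aC}$. The other arrows in the diagram follow from these and the facts in Section 2.

The following four cases cover every relation that the diagram does not imply.

- By Theorem 3, $\mathrm{wCH}\not\to\mathrm{CH}$. This excludes every arrow from wCH to another set in the diagram.
- By Corollary 1, $\mathrm{CH}\not\to\mathrm{aS}$. This excludes every arrow from CH to a set other than CH and wCH.
- By Theorem 1, $\mathrm{aML}\not\to\mathrm S$. This excludes every arrow from aML, aC or aS to ML, C or S.
- By Proposition 2, $\mathrm C\not\to\mathrm{aML}$. This excludes every arrow from C, S, aC or aS to ML or aML. ∎
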